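# Composing Goal-Reaching Tasks in Time with Doubly Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean combination of goal-reaching tasks can be solved without memory. Their *temporal conjunction*, in which each of $k$ tasks must be achieved at some time, is usually solved with an automaton of $2^k$ states. We determine how much of this memory is needed. We consider possibly stochastic environments with $n$ states and nonnegative costs, where an episode ends once the agent has achieved every task and returned to its start. We prove that any policy can be replaced by $\mathrm{polylog}(n+k)$ Markov skills, chosen for the given conjunction, and a memoryless rule for switching between them. The expected cost grows by at most a $\mathrm{polylog}(n+k)$ factor, and the agent holds only $O(\log\log(n+k))$ bits. When each task has one goal state, we show that the worst-case loss with a fixed number $K\ge2$ of memory states lies between $n^{1/(2K)}$ and $n^{1/(K-1)}$, up to logarithmic factors. For such tasks, $(1+o(1))\log_2\log_2 n$ bits are necessary and sufficient for a polylogarithmic loss, whereas a loss of $o(\log n)$ requires $n^{1-o(1)}$ bits. Our results concern the existence of controllers, not the cost of computing or learning them.

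## 1. Introduction

Nangue Tasse et al. [2025] show that goal-reaching tasks in a deterministic environment form an algebra, and that logarithmically many learned tasks solve every Boolean task. They identify temporal composition as a next step. To see what changes, consider an inspection robot with the following instructions:

- Reach a machine that is *overheating* `AND` `NOT` *idle*.
- Visit every machine that is *overheating* `AND` `NOT` *idle*, then return.
- For each of $k$ such expressions, visit some machine that satisfies it, then return.

The first instruction is a Boolean task, and a stationary policy solves it optimally. In the other two, the best action depends on what has already been done. Reward machines [Icarte et al., 2022] and skill machines [Nangue Tasse et al., 2024] record this in an automaton, which here has one state for every subset of the tasks.

Is there a temporal counterpart of the logarithmic basis? In other words, how many different modes of behaviour must the agent switch between to act nearly optimally? We show that the answer is polylogarithmic, even in stochastic environments, and that no constant is enough. Our contributions are as follows:

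1. *Polylogarithmically many skills suffice (Section 4.1):* For any $k$ goal sets in an environment with $n$ states, a memoryless selector over $\mathrm{polylog}(n+k)$ skills visits every set and returns, within a $\mathrm{polylog}(n+k)$ factor of the optimal expected cost. The skills depend on the goal sets. The agent remembers only which skill it is running.

2. *A trade-off between memory and cost (Sections 4.2 and 5.1):* For single-state goals and fixed $K\ge 2$, the worst-case loss with $K$ memory states is $n^{\Theta(1/K)}$. The lower bound holds for all randomised finite-state controllers. For every fixed $K$, one additional memory state can reduce the cost by a polynomial factor.

3. *Constant factors need almost all the memory (Section 5.2):* With $k$ single-state goals, a loss of $o(\log k)$ can require $k^{1-o(1)}$ bits.

Section 2 gives the model, and Section 3 explains how to cut a policy into skills. Sections 4 and 5 state the upper and lower bounds. All proofs are in the Appendix.

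## 2. Preliminaries

An *environment* has a state space $\mathcal S$ of size $n\ge2$, finite action sets, a transition kernel $P$, costs $c(s,a)\ge0$ and an initial state $o$. The costs are the negated non-terminal rewards that all tasks share. We identify a Boolean task with its set of desired goals [Nangue Tasse et al., 2025].

**Definition 1** *The temporal conjunction of $\mathcal G_1,\dots,\mathcal G_k\subseteq\mathcal S\setminus\{o\}$ is completed at the first time $\tau$ at which the agent is at $o$ and has visited every $\mathcal G_i$. A policy $\pi$ has cost $C(\pi)=\mathbb E\sum_{t<\tau}c(s_t,a_t)$ if $\mathbb E\tau<\infty$, and infinite cost otherwise. We write $C^*$ for the optimal cost over all history-dependent policies.*

The environment ends the episode at time $\tau$, so the agent does not have to detect completion. We speak of *single-state goals* when each $\mathcal G_i$ has one element.

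**Definition 2** *A $K$-state controller has a memory $m_t\in\{1,\dots,K\}$, with an arbitrary initial distribution. It draws $a_t$ from a distribution depending on $(s_t,m_t)$. It then draws $m_{t+1}$ from a distribution depending on $(s_t,m_t,a_t,s_{t+1})$.*

Such a controller uses $\log_2K$ bits of working memory and has no separate clock. Its fixed tables may depend arbitrarily on the environment and the goal sets. Stationary policies, including those that act greedily on a composed value function, are the case $K=1$. Tracking the completed tasks attains $C^*$ with $K=2^k$.

Our upper bounds use a restricted kind of controller, built from options [Sutton et al., 1999].

**Definition 3** *A skill is a stationary randomised policy that may also choose "done", which takes no time and has no cost. A composition of $K$ skills selects a skill at the start and after each "done", from a distribution that depends only on the current state. We call these moments junctions.*

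Provided it always goes on to take an action, a composition of $K$ skills is a $K$-state controller. Its memory is the index of the skill that acts next.

## 3. From Policies to Skills

Fix a policy $\pi$ of finite cost. We obtain skills by cutting its trajectory into pieces and pooling the pieces.

**Definition 4** *A labelling of $\pi$ is a sequence of stopping times $0=\theta_0\le\dots\le\theta_M=\tau$, with a label for each leg $[\theta_{r-1},\theta_r]$ that is determined by the history at time $\theta_{r-1}$.*

Take several labellings of $\pi$. Let $\alpha_j(s)$ and $\beta_j(s)$ be the expected numbers of legs labelled $j$ that start and end at $s$, summed over the labellings. The following is a form of the occupancy argument of Derman & Strauch [1966].

**Lemma 1** *For each label $j$ there is a skill that, started from the measure $\alpha_j$, stops in finite expected time with terminal measure $\beta_j$. Its cost from $\alpha_j$ is at most the expected total cost of the legs labelled $j$.* ■

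Let $J_j(u,v)$ be $\alpha_j(u)$ times the probability that this skill, started at $u$, stops at $v$. We control the marginals of $J_j$ but not the pairing, because a skill forgets where it began. For $h:\mathcal S\to[0,1]$, define the *energy*

$$\mathcal E(h)=\sum_j\sum_{u,v}J_j(u,v)\,(h(u)-h(v))^2 .$$

**Proposition 1** *Take $W$ labellings that use $K$ labels in all. Suppose that $\mathcal E(h)\ge\kappa>0$ whenever $h(o)=0$ and $h=1$ on some $\mathcal G_i$. Then a composition of the $K$ skills has cost at most $2(2+\ln k)\,W\,C(\pi)/\kappa$.* ■

**Example 1** *Let the environment be a corridor with unit costs, with $o$ at one end and the goal at the other. Let $\pi$ walk out and back. Pooling the whole trajectory into one skill gives a simple random walk, whose cost is of order $n^2$. Giving the outward and return legs different labels recovers $\pi$.*

## 4. Composing Tasks with Few Skills

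### 4.1 Arbitrary Boolean Tasks

**Theorem 1** *For every environment, every $k\ge2$ goal sets and every policy $\pi$ of finite cost, there is a composition of $O(\log^5k\,\log^{5/2}n)$ skills with cost $O(\log^8k\,\log^4n)\,C(\pi)$.* ■

The obstacle is that pooling may reconnect legs in a useless way, as in Example 1. We therefore treat the pairings $J_j$ as if an adversary chose them. Suppose that the skills built so far fail to connect the endpoints of typical legs. We then label each leg by a coarse one-dimensional summary of its starting state. Whatever pairing results, it increases an entropy that cannot exceed $\ln n$. Only polylogarithmically many such rounds are possible at each time scale.

### 4.2 Single-State Goals

A request to visit every goal of a Boolean task is a conjunction of single-state goals. Here the bounds are much smaller.

**Theorem 2** *Consider $k\ge2$ single-state goals and a policy $\pi$ of finite cost. For $2\le K\le1+\lceil\log_2k\rceil$, there is a composition of $K$ skills with cost*

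$$O\big(K\,k^{1/(K-1)}\log^2k\big)\,C(\pi).$$

*In particular, $1+\lceil\log_2k\rceil$ skills achieve cost $O(\log^3k)\,C(\pi)$.* ■

## 5. Limits on Composition

### 5.1 Every Memory State Matters

**Theorem 3** *For all integers $r\ge K\ge1$ there is an environment with $n=(2^{21}K^5r^2)^K$ states, each state other than $o$ being a single-state goal, such that*

*(i) $C^*\le4Kn$;*

*(ii) some $(K+1)$-state controller has cost at most $45K^2n$;*

*(iii) every $K$-state controller has cost greater than $rn$.* ■

The environment consists of corridors nested to depth $K$, and it is nearly deterministic. Occasionally a move along a corridor slips and drops the agent deep inside a side branch. To cross the corridor efficiently, the agent must remember its direction through such slips. A typical state can be reached by slips from all $K$ depths, and we show that each depth needs one more memory state there.

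### 5.2 Constant Factors

**Theorem 4** *Fix $\varepsilon\in(0,1)$. For all large $k$ there is an environment with $2k$ states and $k$ single-state goals in which every controller with at most $k^{1-\varepsilon}$ bits has cost at least $(\varepsilon/48)(\log_2k)\,C^*$.* ■

Let $\Pi(n,K)$ be the worst-case ratio of the best $K$-state cost to $C^*$. The worst case is over environments with at most $n$ states, single-state goals and $0<C^*<\infty$.

**Corollary 1** *For $2\le K\le\log_2n$,*

$$\Omega\big(K^{-7/2}\,n^{1/(2K)}\big)\le\Pi(n,K)\le O\big(K\,n^{1/(K-1)}\log^2n\big).$$

*Guaranteeing a $\mathrm{polylog}(n)$ ratio takes $(1+o(1))\log_2\log_2n$ bits for single-state goals. It takes $\Theta(\log\log n)$ bits for polynomially many arbitrary goal sets.* ■

| Guaranteed ratio to $C^*$ | Necessary and sufficient memory |
|---|---|
| $o(\log n)$ | $n^{1-o(1)}$ bits |
| $\log^an$, for fixed $a>3$ | $(1+o(1))\log_2\log_2n$ bits |
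| $n^{\varepsilon}$, for fixed $0<\varepsilon<1$ | $\Theta(1/\varepsilon)$ states |

Table 1: Worst-case memory for single-state goals as $n\to\infty$.

## 6. Related Works

### 6.1 Logical and Temporal Composition

Nangue Tasse et al. [2025] compose tasks whose solutions need no memory. Methods for temporal tasks add an automaton derived from the specification [Araki et al., 2021; Icarte et al., 2022; Nangue Tasse et al., 2024]. Exponential memory is known to be necessary for meeting several reachability objectives exactly [Randour et al., 2017].

Our controllers do not track the specification at all, which is why they can be so small. Their skills are chosen for a given conjunction, so they are not a zero-shot library. The lower bounds apply however the skills are obtained.

### 6.2 Memory in Coverage and Exploration

Mutti et al. [2022] show that non-Markovian policies help in finite-trial exploration. Controlled cover times are studied by Georgakopoulos et al. [2019] and Nawaz & Ornik [2022], and Jinnai et al. [2019] add options to shorten cover times. Lifted Markov chains use extra states to accelerate mixing [Chen et al., 1999].

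The closest memory bound we know is for submodular MDPs [Wang et al., 2020]. With horizon $H$, Rohwedder & Zenklusen [2026] obtain an $O(\log H)$-approximation using policies that depend on $O(\log H)$ past vertices. They maximise a general submodular function and give an algorithm, so neither result implies the other. Naming even one arbitrary past state takes $\log_2n$ bits, exponentially more than our controllers use for polynomially many tasks.

### 6.3 Proof Techniques

Proposition 1 uses the standard comparison between a Markov chain and its symmetrised electrical network [Gaudillière & Landim, 2014]. Its logarithm is the one in the cover-time bound of Matthews [1988]. Theorem 1 adapts the cut-matching game of Khandekar et al. [2009] and the entropy potential of Khandekar et al. [2007]. It combines them with the dyadic decomposition from the Rademacher–Menshov inequality. The nested samples in Theorem 2 resemble those of Frieze et al. [1982] and Thorup & Zwick [2005].

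## 7. Conclusion

Up to polylogarithmic factors in cost, the exponential automaton for a temporal conjunction can be replaced by polylogarithmically many skills. A nearly logarithmic number is also necessary. The automaton can still be needed for constant-factor optimality.

Three questions remain. The exponents in Corollary 1 differ by a factor that tends to two as $K$ grows. The powers of the logarithms in Theorem 1 are unlikely to be the best possible. Finally, our constructions start from a good policy, and it would be useful to learn the skills directly.

## Appendix A. Proofs of Theoretical Results

### A.1 From Policies to Skills

**Proof of Lemma 1** Drop the index $j$. Let $x(s,a)$ be the expected number of uses of $(s,a)$ within legs of this label. Whether a step lies in such a leg is known before its outcome. Counting visits by departures and then by arrivals therefore gives

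$$N(s):=\beta(s)+\sum_ax(s,a)=\alpha(s)+\sum_{s',a}x(s',a)P(s\mid s',a).$$

At $s$, let the skill take $a$ with probability $x(s,a)/N(s)$ and otherwise choose "done". If $N(s)=0$, it chooses "done".

Its substochastic transition matrix $Q$ satisfies $N=\alpha+NQ$, so its expected visit counts $\sum_t\alpha Q^t$ are at most $N$. Hence it stops in finite expected time, costs at most $\sum x(s,a)c(s,a)$, and has terminal measure at most $\beta$. Both this measure and $\beta$ have the same mass as $\alpha$, so they are equal. ■

**Proof of Proposition 1** Each labelling starts and ends at $o$, so $\rho:=\sum_j\alpha_j=\sum_j\beta_j$. At a junction in state $u$, select skill $j$ with probability $\alpha_j(u)/\rho(u)$. Put $F=\sum_jJ_j$. The junction states form a Markov chain with kernel $F(u,v)/\rho(u)$ and invariant measure $\rho$. We have $\rho(o)>0$, since otherwise the indicator of $\mathcal S\setminus\{o\}$ would have zero energy.

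An excursion of this chain from $o$ visits $u$ at most $\rho(u)/\rho(o)$ times in expectation. By Lemma 1, it has finite expected duration and expected cost at most $WC(\pi)/\rho(o)$.

Fix $i$. Let $h(u)$ be the probability that the chain from $u$ reaches $\mathcal G_i$ before $o$, with $h=1$ outside the support of $\rho$. Put $\Delta(u)=\sum_vF(u,v)(h(u)-h(v))$. This vanishes outside $\mathcal G_i\cup\{o\}$ and sums to zero. Since both marginals of $F$ equal $\rho$,

$$\mathcal E(h)=2\sum_uh(u)\Delta(u)=-2\Delta(o)=2\rho(o)p_i,$$

where $p_i$ is the probability that an excursion has a junction in $\mathcal G_i$. Thus $p_i\ge p:=\kappa/(2\rho(o))$. In particular, the composition always goes on to take an action.

The expected number of excursions needed to visit all the sets is at most

$$\sum_{r\ge0}\min\{1,k(1-p)^r\}\le(2+\ln k)/p.$$

Wald's identity gives the bound. ■

### A.2 Arbitrary Boolean Tasks

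Fix stopping times $0=\theta_0\le\dots\le\theta_M=\tau$. Let $R(u,v)$ be the expected number of legs from $u$ to $v$. Its two marginals equal a common measure $\mu$ of mass $M$. Write $\|f\|_\mu^2=\sum_u\mu(u)f(u)^2$.

**Lemma 2** *Let $0<\epsilon\le1$. There are at most $192\epsilon^{-2}\ln^2n$ labellings of these legs, each with $O(\epsilon^{-1}\sqrt{\ln n})$ labels of its own, and a function $D\ge0$ with $\sum R(u,v)D(u,v)\le\epsilon M$, that have the following property. For every $h:\mathcal S\to[0,1]$ there is a function $e\ge0$ with*

$$|h(u)-h(v)|\le D(u,v)+e(u)+e(v)\quad(u,v\in\operatorname{supp}\mu),\qquad\|e\|_\mu\le\tfrac12\sum_r\mathcal E_r(h)^{1/2}.$$

*Here $\mathcal E_r$ is the part of the energy due to the $r$-th labelling.*

**Proof** Work on the support of $\mu$. For a measure $J$ on pairs, $\mathbb E_J$ denotes expectation under its normalisation. We maintain a stochastic matrix $A$, initially the identity, with rows $A_u$. Let $D(u,v)$ be the total variation distance between $A_u$ and $A_v$. We stop when $\mathbb E_RD\le\epsilon$, and otherwise perform the following round.

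*A one-dimensional summary.* The vectors $\psi_u=\sqrt{A_u}$ have unit length, and $D(u,v)\le\|\psi_u-\psi_v\|$ by Cauchy–Schwarz. Hence $\mathbb E_R\|\psi_u-\psi_v\|^2>\epsilon^2$.

For a standard Gaussian vector $\xi$, let $\Lambda$ be the maximum of $\langle\xi,z-z'\rangle^2/\|z-z'\|^2$ over distinct $z,z'\in\{\psi_u\}\cup\{0\}$. Each ratio is the square of a standard Gaussian $g$, and $\mathbb E\exp(g^2/4)=\sqrt2$. Jensen's inequality gives

$$\mathbb E\Lambda\le4\ln\big(\sqrt2\,n(n+1)/2\big)\le12\ln n.$$

Put $\eta=\epsilon/\sqrt{12\ln n}$. Comparing expectations, some $\xi$ satisfies $\mathbb E_R\langle\xi,\psi_u-\psi_v\rangle^2>\eta^2\Lambda$. The function $\phi(u)=\langle\xi,\psi_u\rangle/\sqrt\Lambda$ then satisfies

$$|\phi|\le1,\qquad|\phi(u)-\phi(v)|\le\|\psi_u-\psi_v\|,\qquad\mathbb E_R(\phi(u)-\phi(v))^2\ge\eta^2.$$

*A new labelling.* Divide $[-1,1]$ into $\lceil4/\eta\rceil$ intervals of length at most $\eta/2$. Let $\tilde\phi(u)$ be the midpoint of the interval containing $\phi(u)$. Using new labels, label each leg by the value of $\tilde\phi$ at its start.

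Let $J$ be the sum of the resulting matrices $J_j$. Both its marginals are $\mu$. By Lemma 1, the pair $(\tilde\phi(u),v)$ has the same law under $J$ as under $R$. Since $|\phi-\tilde\phi|\le\eta/4$, two uses of the triangle inequality in $L^2$ give

$$\mathbb E_J\|\psi_u-\psi_v\|^2\ge\mathbb E_J(\phi(u)-\phi(v))^2\ge\eta^2/4.$$

Set $Q(u,v)=\frac12\mathbf 1\{u=v\}+\frac12J(u,v)/\mu(u)$ and replace $A$ by $QA$.

*The number of rounds.* For probability vectors $p,p'$, Shannon entropy in nats satisfies

$$H\Big(\frac{p+p'}2\Big)\ge\frac{H(p)+H(p')}2+\frac14\big\|\sqrt p-\sqrt{p'}\big\|^2.$$

This follows coordinatewise from $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ for $|z|\le1$.

The new row at $u$ is the average of $(A_u+A_v)/2$ over $v\sim J(u,\cdot)/\mu(u)$. By concavity of $H$ and equality of the marginals, the $\mu$-average of $H(A_u)$ rises by at least $\eta^2/16$. It always lies in $[0,\ln n]$. There are therefore at most $16\eta^{-2}\ln n=192\epsilon^{-2}\ln^2n$ rounds.

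*The error.* For the final $A$, put $e=|h-Ah|$. The first claim holds because $|Ah(u)-Ah(v)|\le D(u,v)$. In round $r$, the matrix $Q$ preserves $\mu$ and so is a contraction for $\|\cdot\|_\mu$. Jensen's inequality gives $\|h-Qh\|_\mu\le\frac12\mathcal E_r(h)^{1/2}$. The second claim follows by induction from $h-QAh=(h-Qh)+Q(h-Ah)$. ■

**Proof of Theorem 1** Put $\ell=\lceil\log_2(k+1)\rceil$, $\epsilon=1/(8\ell)$ and $T=192\epsilon^{-2}\ln^2n$. We add labellings in phases, always with new labels, so the energy never decreases. Call $\mathcal G_i$ *settled* if $\mathcal E(h)\ge1/(4\ell T)$ whenever $h(o)=0$ and $h=1$ on $\mathcal G_i$.

Suppose that $k'\ge1$ sets are unsettled. Let $m\le2k'$ be the least power of two greater than $k'$. Let $\tau_1\le\dots\le\tau_{k'}$ be the first hitting times of these sets under $\pi$, in increasing order. Put $\tau_0=0$, put $\tau_a=\tau$ for $k'<a\le m$, and write $Y_a=s_{\tau_a}$. Breaking ties by index gives the sets distinct random ranks $a_i$ with $Y_{a_i}\in\mathcal G_i$.

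For each $0\le j<\log_2m$, apply Lemma 2 to the times $\tau_a$ with $2^j\mid a$. This gives $\mu_j$ and $D_j$. The phase adds at most $\ell T$ labellings.

Form a path from $a_i$ to $m$ by repeatedly adding the largest power of two that divides the current index. Its steps have strictly increasing lengths. A step from $b$ to $b+2^j$ is used only if $b-2^j<a_i\le b$, and hence by at most $2^j$ sets. Let $d_i$ be the expected sum of $D_j(Y_b,Y_{b+2^j})$ over the steps of the path. Then

$$\sum_id_i\le\sum_j2^j\cdot\epsilon\,\frac m{2^j}\le\frac{k'}4.$$

So at least half of the unsettled sets have $d_i\le1/2$.

Take such a set, and take $h$ with $h(o)=0$ and $h=1$ on it. Let $e_j$ be the errors from Lemma 2. The path has at most one step of length $2^j$. By Cauchy–Schwarz, the expected contribution of $e_j$ at either end of that step is at most $\|e_j\|_{\mu_j}$. Since $h$ falls from $1$ to $0$ along the path,

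$$1\le d_i+2\sum_j\|e_j\|_{\mu_j}\le\tfrac12+\sum_{j,r}\mathcal E_{j,r}(h)^{1/2}\le\tfrac12+\sqrt{\ell T\,\mathcal E(h)}.$$

The set is therefore settled.

After at most $\ell$ phases all sets are settled. We have used $W\le\ell^2T$ labellings and $O(\ell^3T\sqrt{\ln n})$ labels. Proposition 1 with $\kappa=1/(4\ell T)$ gives cost $O(\ell^4T^2)\,C(\pi)$. Substituting $T=O(\ell^2\ln^2n)$ proves the theorem. ■

### A.3 Single-State Goals

**Proof of Theorem 2** Put $L=K-1$, $b=(k+1)^{1/L}$ and $w=\lceil2b\ln(4b)\rceil$. We construct sets $X_0\supseteq\dots\supseteq X_L$, where $X_0$ is the set of goals.

Given $X_{j-1}$, form $Y$ by including each of its elements independently with probability $1/(2b)$. List $X_{j-1}$ in the order of first visits by $\pi$. A *run* is a maximal block of consecutive entries outside $Y$.

For $i=1,\dots,w$, define a labelling as follows. A leg labelled $j$ starts at the first visit to the $i$-th entry of each run, and ends at the next visit to $Y\cup\{o\}$. These legs do not overlap, because a visit to $Y$ separates any two runs. The gaps are labelled $0$, as are any empty legs added at time $\tau$ to make the number of legs fixed. All endpoints are stopping times.

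For $y\in X_{j-1}\setminus Y$, the number $\alpha_j(y)$ is the probability that $y$ is among the first $w$ entries of its run. For any fixed trajectory, failure requires the $w$ preceding entries to avoid $Y$. This has probability at most $(1-1/(2b))^w\le1/(4b)$ over the choice of $Y$. Put

$$X_j=Y\cup\{y\in X_{j-1}\setminus Y:\alpha_j(y)<1/2\}.$$

Markov's inequality gives $\mathbb E|X_j|\le|X_{j-1}|/b$. Fix a choice of $Y$ with $|X_j|\le|X_{j-1}|/b$. After $L$ levels, $|X_L|\le k/(k+1)$, so $X_L$ is empty.

Let $h(o)=0$ and let $h=1$ at some goal. Let $h_j$ be the maximum of $h$ on $X_j\cup\{o\}$, so that $h_0=1$ and $h_L=0$. If $h_{j-1}>h_j$, then $h_{j-1}$ is attained at some $y\in X_{j-1}\setminus X_j$. The row $J_j(y,\cdot)$ has mass at least $1/2$ and is supported on $X_j\cup\{o\}$. Hence

$$\mathcal E(h)\ge\tfrac12\sum_{j=1}^L(h_{j-1}-h_j)^2\ge\frac1{2L}.$$

There are $Lw$ labellings and $K$ labels. Proposition 1 gives cost at most

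$$4L^2w(2+\ln k)\,C(\pi).\tag{1}$$

For $L\le\lceil\log_2k\rceil$ we have $Lw=O(k^{1/L}\log k)$, which proves the theorem. ■

### A.4 Every Memory State Matters

**Proof of Theorem 3** Put $q=2^{21}K^5r^2$ and $\delta=1/(32Kr)$. The states are the vectors $x\in\{0,\dots,q-1\}^K$, and $o=0$.

A *$j$-block* is a set obtained by fixing $x_{j+1},\dots,x_K$. Its *base* is its element with $x_1=\dots=x_j=0$. For $j\ge1$, a $j$-block $B$ splits according to $x_j$ into $(j-1)$-blocks $B[0],\dots,B[q-1]$. For $1\le p<q$, an *edge* $(B,p)$ of level $j$ joins the bases of $B[p-1]$ and $B[p]$. The edges form a tree rooted at $o$.

An action chooses an edge $(B,p)$ incident to the current state. It costs $q^{j-1}$, where $j$ is the level. With probability $1-\delta$ the agent moves to the other endpoint. Otherwise it *slips* to a uniformly random state of $B[p]$. When $x_j>0$, only edges of level at most $j$ are available.

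**(i)** We claim that always choosing the parent edge reaches the base of a $j$-block, from any state in it, at expected cost at most $2q^j$. This is clear for $j=0$. Given the claim for $j-1$, crossing a level-$j$ edge in either direction, with recovery from slips, has expected cost at most

$$q^{j-1}(1+2\delta)/(1-\delta)\le2q^{j-1}.$$

One return within a $(j-1)$-block and at most $q-1$ crossings prove the claim for $j$. There are fewer than $n/q^{j-1}$ edges of level $j$. A depth-first tour therefore costs at most $4Kn$.

**(ii)** The controller counts through the states in base $q$, starting with memory $1$. With memory $j\le K$, it takes parent edges until $x_1=\dots=x_{j-1}=0$. It then takes the edge that increases $x_j$. On arrival, it sets its memory to the least $i$ with $x_i<q-1$, or to $K+1$ if there is none. With memory $K+1$, it returns to $o$ and begins a new sweep.

A sweep takes each edge outwards at most once. By the claim in (i), its expected cost is at most $3Kn+2n\le5Kn$. It misses a state $y$ only if it slips on an outward edge $(B,p)$ with $y\in B[p]$. This has probability at most $K\delta=1/(32r)$. Since $n\le(32r)^{7K}$, the expected number of sweeps is at most $7K+2\le9K$. Wald's identity gives (ii).

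**(iii)** Suppose that a $K$-state controller has cost at most $rn$. Write $Z_t=(s_t,m_t)$ and $\Delta_tf=f(Z_{t+1})-f(Z_t)$. All sums over time are over $t<\tau$. Optional stopping applies throughout, because $\mathbb E\tau<\infty$ and our functions are bounded.

*Step 1: a value function for each block.* For a $j$-block $B$ with $j\ge1$, define $f_B(x,m)$ as follows. It is $1$ for $x\in B[q-1]$, and it is $0$ for $x\in B[0]$ or $x\notin B$. At the remaining *interior* states, it is the probability that the controller, run indefinitely from $(x,m)$, reaches $B[q-1]$ before $B[0]$. At interior states, $\Delta_tf_B$ has conditional mean zero. Put

$$c_B=-\mathbb E\sum_{t:\,s_t\in B[q-1]}\Delta_tf_B.$$

Between the first visit to $B[q-1]$ and time $\tau$, the function $f_B$ falls from $1$ to $0$. Its drift is nonnegative outside $B[q-1]$, so $c_B\ge1$. Also $f_B(Z_0)=f_B(Z_\tau)=0$, so $\sum_t(\Delta_tf_B)^2=-2\sum_tf_B(Z_t)\Delta_tf_B$. Taking expectations gives

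$$\mathbb E\sum_t(\Delta_tf_B)^2=2c_B.\tag{2}$$

A *sojourn* beyond the edge $(B,p)$ is a maximal time interval $[a,b)$ spent in $B[p]\cup\dots\cup B[q-1]$. Summing the increments within sojourns gives

$$\mathbb E\sum_{[a,b)}\big(f_B(Z_a)-f_B(Z_b)\big)=c_B.\tag{3}$$

Every sojourn ends by an action on $(B,p)$. It begins either by such an action, in which case we call it *regular*, or by a slip on an edge of higher level.

*Step 2: the memory after a hypothetical slip.* Write the memory update as $m_{t+1}=U(s_t,m_t,a_t,s_{t+1},\xi_t)$, with independent seeds $\xi_t$. For a state $y$, let $m_t^y=U(s_t,m_t,a_t,y,\xi_t)$.

Condition on the past and on an action that uses $(B,p)$. For any $f$, the average over $y\in B[p]$ of $\mathbb E(f(y,m_t^y)-f(Z_t))^2$ is at most $\delta^{-1}\mathbb E(\Delta_tf)^2$, by the definition of a slip. Under the same conditioning, it follows that

$$\frac1{|B[p]|}\sum_{y\in B[p]}\mathbb E\big(f(Z_{t+1})-f(y,m_t^y)\big)^2\le\frac4\delta\,\mathbb E(\Delta_tf)^2.\tag{4}$$

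*Step 3: a typical state.* Let $y$ have no zero coordinate. Let $B_j$ be its $j$-block, and write $e_j=(B_j,y_j)$, $f_j=f_{B_j}$ and $c_j=c_{B_j}$. Let $w_j$ be the expected number of actions on $e_j$. Let $\sigma_j$ be the expected number of slips of level above $j$ that land in $B_j$. For $i\ge j$, put

$$D_{ij}=\frac1{c_i}\mathbb E\sum_{t:\,a_t=e_j}\big(f_i(Z_{t+1})-f_i(y,m_t^y)\big)^2,\qquad V_i=\frac1{c_i}\mathbb E\sum_{t:\,s_t\in B_{i-1}}(\Delta_tf_i)^2.$$

Set these quantities to zero if $y$ has a zero coordinate. Their averages over uniform $y\in\mathcal S$ are bounded as follows.

- A level-$j$ edge equals $e_j$ for $q^{j-1}$ choices of $y$, and this number is its cost. So $\sum_jw_j$ has average at most $r$.
- There are at most $\delta rn/q^j$ slips of level above $j$ in expectation, and there are $n/q^j$ $j$-blocks. So $\sum_j\sigma_j$ has average at most $K\delta r=1/32$.
- Given $B_i$, the block $B_{j-1}$ is uniform among $q^{i-j+1}$ choices. By (2) and (4), $D_{ij}$ has average at most $8/(\delta q^{i-j+1})$.
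- By (2), $V_i$ has average at most $2/q$.

Since $\delta q\ge1$, the sum $\sum_{i>j}D_{ij}+\sum_iV_i$ has average at most $18K/q$. A zero coordinate occurs with probability at most $K/q<1/2$. Four uses of Markov's inequality, each with factor $8$, give a state $y$ with no zero coordinate such that, for all $j$ and all $i>j$,

$$w_j\le8r,\qquad\sigma_j\le\frac14,\qquad D_{jj}\le\frac{64K}{\delta q},\qquad D_{ij}+V_i\le\frac{144K}q.$$

Fix this $y$. Our parameters give $w_jD_{jj}\le2^{14}K^2r^2/q\le1/16$.

*Step 4: pairs of memory states.* Let $\omega_j(m,m')$ be the expected number of regular sojourns $[a,b)$ beyond $e_j$ with $m^y_{a-1}=m$ and $m^y_{b-1}=m'$. The total mass of $\omega_j$ is at most $8r$. Write $g_i(m)=f_i(y,m)$.

In (3), the irregular sojourns contribute at most $\sigma_j$. For the regular ones, replace $Z_a$ and $Z_b$ by $(y,m^y_{a-1})$ and $(y,m^y_{b-1})$. Each action on $e_j$ begins or ends at most one sojourn. By Cauchy–Schwarz, the replacement changes the expected sum by at most $\sqrt{w_jc_jD_{jj}}\le\sqrt{c_j}/4$. As $c_j\ge1$, we obtain

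$$\sum_{m,m'}\omega_j(m,m')\big(g_j(m)-g_j(m')\big)\ge c_j/2.\tag{5}$$

Now let $i>j$. A sojourn beyond $e_j$, including its exit, stays in $B_j\subseteq B_{i-1}$. During it, $f_i$ is a martingale if $y_i<q-1$ and is constant otherwise. Orthogonality of increments gives

$$\mathbb E\sum_{[a,b)}(f_i(Z_a)-f_i(Z_b))^2\le c_iV_i.$$

Making the same replacement yields

$$\sum_{m,m'}\omega_j(m,m')\big(g_i(m)-g_i(m')\big)^2\le3c_i(D_{ij}+V_i)\le\frac{432Kc_i}q.\tag{6}$$

*Step 5: counting memory states.* Call $(m,m')$ *heavy at level $j$* if $\omega_j(m,m')\ge1/(4K^2)$. Let $\Gamma_i$ be the undirected graph on the memory states whose edges are the pairs that are heavy at some level $j\le i$. The graph $\Gamma_0$ has $K$ components.

By (6), $g_i$ changes by at most $\sqrt{1728K^3c_i/q}$ along an edge of $\Gamma_{i-1}$. It therefore changes by at most $K$ times this amount within a component.

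Suppose that every pair that is heavy at level $i$ lies within a component of $\Gamma_{i-1}$. The other pairs contribute at most $1/4$ to (5), so

$$\frac{c_i}2\le\frac14+8rK\sqrt{\frac{1728K^3c_i}q}<\frac14+\frac{\sqrt{c_i}}4\le\frac{c_i}2.$$

This is impossible. Hence $\Gamma_i$ has fewer components than $\Gamma_{i-1}$ for each $i=1,\dots,K$. Then $\Gamma_K$ has no components, a contradiction. ■

### A.5 Constant Factors and the Trade-Off

**Proof of Theorem 4** Put $\lambda=\log_2k$. Place $k$ stations on a directed cycle, with $o$ the first. At station $i$, the action *pass* costs $1/\lambda$ and moves to the next station. The action *try* costs $1$. With probability $1/2$ it moves to the next station directly. Otherwise it moves to the $i$-th goal, from which a free action leads to the next station.

Trying exactly the stations whose goals are unvisited takes $2k$ tries and at most $\lambda+3$ laps in expectation. Thus $C^*\le6k$.

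Suppose that a controller with $K\le2^{k^{1-\varepsilon}}$ states has cost at most $\varepsilon k\lambda/8$. Each lap costs at least $k/\lambda$. By Markov's inequality, with probability at least $1/2$ the controller finishes within $\lambda^2$ laps and $\varepsilon k\lambda/4$ tries.

Index the controller's seeds and the environment's coins by lap and station, and condition on the seeds. Fix a number of laps, at most $\lambda^2$, and a memory state for the start of each lap. There are at most $\lambda^2K^{\lambda^2}$ choices. Run these laps separately, exposing the coins one station at a time.

The laps in which station $i$ is tried are determined before its coins are exposed. If it is tried at most $\varepsilon\lambda/2$ times, its goal is missed with conditional probability at least $k^{-\varepsilon/2}$. Within the budget of tries, at least $k/2$ stations are of this kind. So the probability of visiting every goal within the budget is at most $\exp(-k^{1-\varepsilon/2}/2)$.

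Any actual run of at most $\lambda^2$ laps agrees with one of the fixed choices. Therefore

$$\tfrac12\le\lambda^2K^{\lambda^2}\exp(-k^{1-\varepsilon/2}/2),$$

which fails for large $k$. ■

**Proof of Corollary 1** The bound (1) holds for all $k\ge1$ and increases with $k$. Using $k<n$ gives the upper bound.

For the lower bound, put $r=\lfloor n^{1/(2K)}/(2^{21}K^5)^{1/2}\rfloor$. If $r\ge K$, Theorem 3 gives $\Pi(n,K)\ge r/(4K)$. Otherwise the bound follows from $\Pi(n,K)\ge1$. This argument also covers $K=1$.

For fixed $a$, the inequality $\Pi(n,K)\le\log^an$ now forces $K=\Omega(\log n/\log\log n)$. This is $(1-o(1))\log_2\log_2n$ bits. Theorem 2 gives the matching upper bound for single-state goals, and Theorem 1 gives $O(\log\log n)$ bits for polynomially many goal sets. ■
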